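# Tight Space Bounds for Storing All Angles of a Point Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Angle-based outlier detection describes a set of $n$ points in $\mathbf R^d$ by the angles of its triples. The FastVOA algorithm of Pham and Pagh (KDD '12) keeps only the ranks of each point under a few random projections. With $O(\varepsilon^{-2}\log^2 n)$ bits of ranks per point, every angle can be recovered within $\varepsilon$ from the ranks of its three points, regardless of the numerical range of the data. We determine how many bits this task requires. Let $f$ be the Alon–Klartag rate for storing inner products of unit vectors, which ranges from $d\log(1/\varepsilon)$ in low dimension to $\varepsilon^{-2}\log n$ in high dimension. For large $n$, $d\ge2$, $\varepsilon\le1/16$ and $\min\{d,\varepsilon^{-2}\}\le n^{0.98}$, we prove that the optimal label length is $\Theta(f\log n)$. A single sketch of the whole set needs $\Theta(f+\log n)$ bits per point. Between these extremes, a shared table of $nf/B$ bits leaves labels of $\Theta(f\log B+\log n)$ bits, for every $B$ between a constant and $n$. The same bounds hold for reporting the variance of angles within arbitrary subsets of the data. In particular, the ranks of FastVOA are optimal labels in high dimension, even among data-dependent encodings.

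**Categories and Subject Descriptors:** E.4 [Coding and Information Theory]: Data compaction and compression; H.2.8 [Database Applications]: Data mining

**General Terms:** Algorithms, Theory

**Keywords:** angle-based outlier detection, labeling scheme, sketch, random projection, lower bound

## 1. INTRODUCTION

Mining a large high-dimensional data set usually begins by replacing each point with a short code. The code must retain whatever the mining task uses. For tasks based on distances or inner products, the number of bits needed to store the data set is known up to constant factors [1, 11].

Angle-based outlier detection uses different information. Kriegel et al. [13] score a point $p$ by the variation of the angles $\Theta_{apb}$ under which it sees other pairs $a,b$. Approximate distances do not determine these angles. If $\|a-p\|\le\varepsilon\|b-p\|$, then rotating $a$ about $p$ changes the three distances by factors $1\pm O(\varepsilon)$, while the angle takes every value in $[0,\pi]$. An angle compares two directions that may occur at unrelated scales.

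Pham and Pagh [16] sped up angle-based scoring by sorting the data along $t$ random vectors. After this step their algorithm, FastVOA, never consults a coordinate. For $t=O(\varepsilon^{-2}\log n)$, its sorted lists determine all angles within $\varepsilon$. Viewed as a code, the lists have two notable properties. Their size does not depend on the *spread*, the ratio of the largest to the smallest distance. They are also *local*: an angle is computed from the ranks of its own three points, so any subset of records can be shipped elsewhere and mined separately. This raises three questions. Are the ranks the shortest such code? What does locality cost? How does the answer depend on the dimension?

In this paper we answer these questions up to constant factors, for large $n$, $d\ge 2$, $\varepsilon\le 1/16$ and $\min\{d,\varepsilon^{-2}\}\le n^{0.98}$.

**Table 1: Optimal bits per point, up to constant factors**

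| Dimension | Local labels | One sketch |
|---|---|---|
| $d\le\log n$ | $d\log\frac1\varepsilon\cdot\log n$ | $d\log\frac1\varepsilon+\log n$ |
| $\log n\le d\le\varepsilon^{-2}\log n$ | $d\log\frac{2\log n}{\varepsilon^2d}\cdot\log n$ | $d\log\frac{2\log n}{\varepsilon^2d}$ |
| $d\ge\varepsilon^{-2}\log n$ | $\varepsilon^{-2}\log^2n$ | $\varepsilon^{-2}\log n$ |

In high dimension, both logarithms in the size of the ranks are necessary for labels, and a sketch saves exactly one of them. In low dimension, the dependence on $\varepsilon$ improves exponentially over the ranks. We also determine the trade-off between the two columns when the labels are accompanied by a shared table. Our bounds concern space, and we do not optimize running time.

Section 2 discusses earlier work. Section 3 states the results and gives the encoding, and Section 4 bounds its error. Section 5 proves the lower bounds, and Section 6 concludes.

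## 2. RELATED WORK

The variance of angles was introduced in [13], and the unweighted form used here is from [16]. Pham [15] later related it to $L_1$-depth. Magen [14] showed that random projection to $O(\varepsilon^{-2}\log n)$ dimensions preserves all angles. Rounding the projected coordinates, however, takes a number of bits that grows with the spread. The best bound independent of the spread that we know of, for labels or for sketches, is the one implicit in [16]. It is $O(\varepsilon^{-2}\log^2n)$ bits per point, or $O(\varepsilon^{-2}d\log n)$ by a standard VC-dimension argument.

The closest results concern pairs of points. Alon and Klartag [1] proved that, for $\varepsilon\ge n^{-0.49}$, storing the inner products of $n$ vectors in the unit ball within $\varepsilon$ takes $\Theta(f)$ bits per vector. This corresponds to the cosines at one apex. We need all $n$ apexes, and we need the angles themselves, which near $0$ and $\pi$ require cosines accurate to $\varepsilon^2$. Indyk and Wagner [11] proved that in high dimension a sketch of all distances with relative error $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log n+\log\log\Phi)$ bits per point, where $\Phi$ is the spread. Distance labels are studied in [6, 7, 10, 17].

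We borrow several tools. Randomized rounding and storing displacements along a tree come from [1, 11]. Indexing scales by the number of points in a ball appears in [12, 17], and our centers form a density net [3]. Recovering the difference of nearby lattice points from their cosets is standard in distributed source coding [18]. Order-preserving codes [8] with telescoping lengths are used in ancestor labelings [2]. Our lower bound adapts the recursion of Gavoille et al. [7] for distance labels in trees. We recast it in terms of entropy so that it tolerates a third label and a shared table.

## 3. ALGORITHM DESCRIPTION

### 3.1 Angle labelings and sketches

For distinct points $a,p,b$, let $\Theta_{apb}\in[0,\pi]$ be the angle between $a-p$ and $b-p$. Logarithms are to base 2 unless a base is shown.

**DEFINITION 1.** *Fix $n,d,\varepsilon$. An* angle labeling *assigns to every $n$-point set $S\subset\mathbf R^d$ a bit string called the* table*, and to each of its points a bit string called its* label*. A decoder, depending only on the parameters, receives the table and the labels of any distinct $a,p,b\in S$ and must return $\Theta_{apb}$ within $\varepsilon$. In an* angle sketch *the points are numbered, and the decoder receives one string for $S$ and the numbers of $a,p,b$.*

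Put
$$\kappa=\min\{d,\varepsilon^{-2}\log n\},\qquad\lambda=\min\{d,\log n\},\qquad f=\kappa\log\frac{2\lambda}{\varepsilon^2\kappa}.$$

**THEOREM 2.** *There is a constant $B_0$ such that the following hold whenever $n\ge B_0$, $d\ge2$, $0<\varepsilon\le1/16$ and $\min\{d,\varepsilon^{-2}\}\le n^{0.98}$.*

*(a) With no table, the optimal label length is $\Theta(f\log n)$.*

*(b) With a table of at most $nf/B$ bits, where $B_0\le B\le n$, the optimal label length is $\Theta(f\log B+\log n)$.*

*(c) The optimal sketch size is $\Theta(n(f+\log n))$.*

*All implied constants are absolute. The upper bounds hold for the longest label and do not need the condition on $\min\{d,\varepsilon^{-2}\}$. The lower bounds hold even for the average label length of a worst-case set.*

For $p\in Q\subseteq S$ with $|Q|\ge3$, let $VOA_Q(p)$ be the variance of $\Theta_{apb}$ over a uniformly random pair of distinct points $a,b\in Q\setminus\{p\}$. A *subset query* supplies the labels of $p$ and of the other members of $Q$ (for a sketch, their numbers) and asks for $VOA_Q(p)$ within $\varepsilon$.

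**THEOREM 3.** *Theorem 2 also holds with subset queries in place of angle queries.*

**COROLLARY 4.** *Under the assumptions of Theorem 2, suppose that every $S$ can be given $t$ linear orders such that a fixed rule recovers each angle within $\varepsilon$ from the ranks of its three points. Then $t=\Omega(f)$. For $d\ge\varepsilon^{-2}\log n$, the random lists of FastVOA attain this bound and the bound of Theorem 2(a).*

### 3.2 Technical Overview

We first recover the *direction* of $y-x$ from the labels of $x$ and $y$. A label cannot describe its point at every scale. Instead it has one block for each $\ell$, which describes the point at the scale of its $2^\ell$-th nearest neighbor. The decoder descends through $\ell$ until it can tell $x$ from $y$.

The neighbor radius may shrink by an unbounded factor in one step. When it shrinks sharply for both points, we show that they have a common *anchor*, through which their blocks can be compared. The blocks for $\ell\ge h$ are replaced by a table on at most $n/2^h$ centers.

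To reach the rate $f$, directions must be rounded so coarsely that nearly degenerate angles are lost. However, an angle of size $\tau$ needs only relative accuracy $\varepsilon/\tau$, so it survives projection to $O(\tau^2\varepsilon^{-2}\log n)$ dimensions. We therefore store several projections, with decreasing dimension and increasing precision. Their total cost is dominated by the first.

### 3.3 Preliminaries

#### 3.3.1 Random projections

For $\theta\in[0,\pi]$ write $\phi(\theta)=\min\{\theta,\pi-\theta\}$. The next lemma is essentially from [14].

**LEMMA 5.** *Let $k\ge C\log n$ for a large constant $C$. With probability at least $1-n^{-6}$, a $k\times d$ standard Gaussian matrix changes the angle $\theta$ between two fixed nonzero vectors by $O(\phi(\theta)\sqrt{\log n/k})$.*

*Proof.* The singular values of a $k\times2$ standard Gaussian matrix lie within $\sqrt2+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [5]. So on a plane containing the vectors, the matrix has condition number $K=1+O(\sqrt{\log n/k})$. The induced map on the circle of directions has derivative in $[1/K,K]$. Apply this to the arcs of length $\theta$ and $\pi-\theta$. ∎

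We also use, for $\theta,\theta'\in[0,\pi]$,
$$|\cos\theta-\cos\theta'|\ \ge\ \max\Big\{\tfrac12|\theta-\theta'|\sin\theta',\ \tfrac2{\pi^2}(\theta-\theta')^2\Big\}.\tag{1}$$
The first bound follows from concavity of the sine. The second follows from $|\cos\theta-\cos\theta'|\ge2\sin^2\frac{\theta-\theta'}2$.

#### 3.3.2 Shifted grids

Let $S\subset\mathbf R^k$ have $n$ points. Fix an integer $R\ge32$ and an integer $I$ with $R^I\ge\operatorname{diam}S$. Put $\Delta_i=R^i/\sqrt k$ and draw a shift $\sigma$ uniformly from $[0,\Delta_I)^k$. For integers $i\le I$ define, coordinatewise,
$$q_i(x)=\lfloor(x+\sigma)/\Delta_i\rfloor,\qquad D_i(x,y)=q_i(y)-q_i(x).$$
Coordinate $j$ of the error $\Delta_iD_i(x,y)-(y-x)$ depends only on $\sigma_j$, has mean zero, and has absolute value at most $\Delta_i$. Hence the error has norm at most $R^i$. The vectors $D_i$ add exactly along paths.

If $\|u-v\|\le2R^{s+1}$, the *chain of $(u,v)$ at scale $s$* is the sequence $D_i(u,v)$ for $s-3\le i\le I$. Each entry has $\ell_1$ norm at most $3R^4k$. Note that at most $(2e(Q+1))^k$ integer vectors have $\ell_1$ norm at most $Qk$. Put $J=\lceil3k+5\log n\rceil+5$.

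**LEMMA 6.** *With probability at least $1-n^{-5}$, a given chain can be written in $O(k\log R+\log n)$ bits and all its entries after the first $J$ are zero.*

*Proof.* The first five entries take $O(k\log R)$ bits. The grids are nested, so a coordinate that becomes zero stays zero. Let $N_j$ count the scales $i\ge s+2$ at which coordinate $j$ is nonzero, and let $a_j=|u_j-v_j|/\Delta_{s+2}$. Then $\sum_ja_j\le k$ and $\Pr[N_j>t]\le a_jR^{-t}$. Therefore $\mathbf E[2^{N_j}]\le1+2a_j$, and by independence $\mathbf E[2^{\sum N_j}]\le2^{3k}$. By Markov's inequality, $\sum N_j\le3k+5\log n$ with the stated probability.

Coordinate $j$ of $D_{s+2+t}$ has absolute value at most $a_jR^{-t}+1$. Writing the remaining entries in unary, one coordinate at a time, thus takes $O(k+\sum a_j+\sum N_j)$ bits. ∎

**LEMMA 7.** *There is a homomorphism $\psi:\mathbf Z^k\to\mathbf Z_P$, depending only on $k$ and $R$, with $\log P=O(k\log R)$, that is injective on the vectors of $\ell_1$ norm at most $3R^4k$.*

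*Proof.* Let $\Lambda$ be the set of integer vectors of $\ell_1$ norm at most $6R^4k$, and take a prime $P\in(|\Lambda|,2|\Lambda|]$. A nonzero member of $\Lambda$ is nonzero modulo $P$, so a random linear form vanishes on it with probability $1/P$. Some form therefore vanishes on none of them. ∎

### 3.4 Encoding Directions

We use three independent shifts $\sigma^0,\sigma^1,\sigma^2$ and store every chain and every value of $\psi$ once per shift. Superscripts indicate the shift. Put $T=k$ if $k\ge\log n$, and $T=1$ otherwise.

**LEMMA 8.** *Let $1\le h\le\log n$ be an integer. With probability at least $3/4$, the construction below has the following properties.*

1. *Labels have $O(hk\log R+\log n)$ bits. The table has $O(2^{-h}n(k\log R+\log n))$ bits, and it is empty if $h=\lfloor\log n\rfloor$.*
2. *From the table and the labels of any distinct $x,y\in S$, the decoder obtains $D^1_i(x',y')$ and $D^2_i(x',y')$, where*
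$$R^{i+1}\le\|y'-x'\|,\qquad\|(y'-x')-(y-x)\|\le4R^{-T}\|y-x\|.$$

*Here $i,x',y'$ do not depend on $\sigma^1,\sigma^2$. The decoder need not know them.*

The rest of Section 3.4 proves the lemma. There will be at most $3n^2$ chains, so we may assume that all satisfy the conclusion of Lemma 6.

For $1\le\ell\le h$, let $\rho_\ell(x)$ be the least radius of a closed ball about $x$ containing at least $2^\ell$ points of $S$. Put $s_\ell(x)=\lfloor\log_R\rho_\ell(x)\rfloor$. We repeatedly use $|\rho_\ell(x)-\rho_\ell(y)|\le\|x-y\|$.

#### 3.4.1 The table

Scan the points in order of increasing $\rho_h$. Make $x$ a *center* if its closed ball of radius $\rho_h(x)$ shares no point of $S$ with the corresponding ball of an earlier center. There are at most $n/2^h$ centers, and each $x$ has a center $z(x)$ within distance $2\rho_h(x)$.

Take a minimum spanning tree of the centers. The *links* are its edges $uv$, with scale $\lfloor\log_R\|u-v\|\rfloor$, and the pairs $(z(x),x)$, with scale $s_h(x)$. Sort the distinct scales of the links, shrink every gap larger than $J$ to $J$, and start the numbering at zero. These *reduced scales* are at most $2nJ$. They preserve order and all differences below $J$, and other differences remain at least $J$.

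The table stores the tree, with the chain and reduced scale of each edge. The label of $x$ stores the name of $z(x)$ and the chain and reduced scale of $(z(x),x)$. If $h=\lfloor\log n\rfloor$ there is only one center, and the table is empty.

#### 3.4.2 The blocks of a label

Let $1\le\ell<h$. Call $x$ *steep at $\ell$* if $\rho_\ell(x)\le\rho_{\ell+1}(x)/16$. The *anchor* $c$ of a steep $x$ minimizes $\rho_\ell$ among the points of $S$ within distance $\rho_{\ell+1}(x)/4$ of $x$. Ties are broken by a fixed order on $S$. Then
$$\rho_\ell(c)\le\rho_\ell(x),\qquad\|x-c\|\le2\rho_\ell(x).\tag{2}$$
The first inequality holds because $x$ is a candidate. If the second failed, the closed balls of radius $\rho_\ell(x)$ about $x$ and $c$ would be disjoint. This would put $2^{\ell+1}$ points within distance $\frac5{16}\rho_{\ell+1}(x)$ of $x$, which is impossible.

Points with the same anchor must be able to compare their scales, which may be arbitrarily large integers. Define the *band* of $y$ as $\beta(y)=\lfloor s_\ell(y)/T\rfloor$. Let $G$ be the set of points of $S$ at distance less than $\rho_{\ell+1}(c)$ from $c$, so $|G|<2^{\ell+1}$. Give each integer $b$ the weight
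$$w(b)=|\{y\in G:|\beta(y)-b|\le2\}|.$$
Split $[0,1)$ into consecutive half-open intervals of lengths $w(b)/(5|G|)$, in order of $b$. For $w(b)>0$, fix a number $\mathrm{code}(b)$ in the interval of $b$ with $\lceil\log(5|G|/w(b))\rceil$ binary digits. This code is strictly increasing and depends only on $c$ and $\ell$.

Block $\ell$ of the label of $x$ contains:

- a bit saying whether $x$ is steep, and $s_\ell(x)\bmod3$;
- $\psi(q_i(x))$ for $i=s_\ell(x)-3$ and $i=s_\ell(x)-2$;
- if $x$ is steep: $\mathrm{code}(\beta(x))$, $\mathrm{code}(\beta(x)+1)$, the residue $s_\ell(x)\bmod T$, and the first $2T$ entries of the chain of $(c,x)$ at scale $s_\ell(x)$.

#### 3.4.3 Algorithm

**Algorithm 1** Direction$(x,y)$

1. **for** $\ell=h$ down to $1$ **do**
2. &emsp;Obtain $D_{s-3}(x,y)$ for all three shifts, with $s$ as described below. In Case 3, return at once.
3. &emsp;**if** $\|D^0_{s-3}(x,y)\|\ge2R\sqrt k$ **then return** $D^1_{s-3}(x,y),\,D^2_{s-3}(x,y)$

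Write $\delta=\|x-y\|$. Call the pair *$\ell$-close* if $32\delta\le\min\{\rho_\ell(x),\rho_\ell(y)\}$. The scale used at level $\ell$ will satisfy
$$R^s\le\delta+4\max\{\rho_\ell(x),\rho_\ell(y)\}.\tag{3}$$

If the test in line 3 succeeds, then $\delta\ge(2R-1)R^{s-3}\ge R^{s-2}$. The output is then as required, with $i=s-3$, $x'=x$ and $y'=y$.

If the test fails, then $\delta\le3R^{s-2}\le R^s/300$. By (3) the larger radius is at least $74\delta$, so the smaller is at least $73\delta$, and the pair is $\ell$-close. No pair is 1-close, because $\rho_1(x)\le\delta$. Hence the algorithm returns. It remains to implement line 2.

*Level $h$.* Follow the links from $x$ to $z(x)$, along the tree to $z(y)$, and on to $y$. Let $s$ be the largest scale of these links. For each link, the reduced scales either locate $D_{s-3}$ in its chain or show that it is zero. Summing gives $D_{s-3}(x,y)$. Every edge on a path of a minimum spanning tree is at most as long as the distance between the ends of the path. Here that distance is at most $\delta+2\rho_h(x)+2\rho_h(y)$, which gives (3).

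*Levels $\ell<h$.* The pair is $(\ell+1)$-close. Let $s=\max\{s_\ell(x),s_\ell(y)\}$, so (3) holds.

**Case 1: one of the points, say $x$, is not steep.** Then $\rho_\ell(x)>2\delta$. So $s_\ell(x)$ and $s_\ell(y)$ differ by at most one, and their residues modulo 3 give the difference. Both blocks contain $\psi(q_{s-3}(\cdot))$, and subtracting gives $\psi(D_{s-3}(x,y))$. Since $\delta\le R^{s+1}$, Lemma 7 determines $D_{s-3}(x,y)$.

In the remaining cases both points are steep. By (2), the distance from $y$ to the anchor of $x$ is at most
$$\tfrac18\rho_{\ell+1}(x)+\delta\le\tfrac18\rho_{\ell+1}(y)+\tfrac98\delta<\tfrac14\rho_{\ell+1}(y).$$
The same holds with $x$ and $y$ exchanged. Each anchor is thus a candidate for the other point, so the two anchors are one point $c$, and both blocks use the same code. From the four code values, the decoder learns the order of the bands and whether they differ by at most one.

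**Case 2: the bands differ by at most one.** The residues modulo $T$ now give $s_\ell(x)-s_\ell(y)$, which has absolute value below $2T$. Both stored chains therefore contain scale $s-3$, and $D_{s-3}(x,y)=D_{s-3}(c,y)-D_{s-3}(c,x)$.

**Case 3: the bands differ by more than one.** By symmetry assume $s=s_\ell(y)>s_\ell(x)+T$. Then $\rho_\ell(c)\le\rho_\ell(x)\le R^{s-T}$, whereas $\rho_\ell(y)\ge R^s$. So both $x$ and $c$ are at distance at least $R^s/2$ from $y$. Moreover, $\|x-c\|\le2R^{s-T}\le4R^{-T}\delta$. The decoder returns $D^1_{s-3}(c,y)$ and $D^2_{s-3}(c,y)$ from the block of $y$. This meets the lemma with $i=s-3$, $x'=c$ and $y'=y$.

The cases and tests depend only on $S$ and $\sigma^0$, and hence so do $i,x',y'$.

#### 3.4.4 Space

Each link takes $O(k\log R+\log n)$ bits. Apart from its code values, each block takes $O(k\log R)$ bits. For the chain in a block, this holds because either $k\ge\log n$ or only two entries are stored.

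To bound the code values, let $x$ be steep at $\ell$. Let $\ell'$ be its next lower steep level, or $0$ if there is none. At least $2^{\ell'}$ points lie within distance $\rho_\ell(x)/16$ of $x$. Their bands differ from $\beta(x)$ by at most one. They belong to $G$, because their distance from $c$ is at most
$$3\rho_\ell(x)<\tfrac34\rho_{\ell+1}(x)\le\rho_{\ell+1}(c).$$
So $w(\beta(x))$ and $w(\beta(x)+1)$ are at least $2^{\ell'}$. Both code values therefore exist and have at most $\ell-\ell'+4$ digits. These lengths telescope to $O(h)$. Making all fields self-delimiting costs a constant factor. This proves Lemma 8. ∎

### 3.5 Encoding Angles

Let $S\subset\mathbf R^d$, fix $h$, and let $A$ be a large constant.

If $d\le A\log n$, apply Lemma 8 directly with $k=d$ and $R=\lceil32/\varepsilon\rceil$. The vector $D^1$ returned for $(x,y)$ makes an angle of at most $\arcsin(4/R)+\arcsin(1/R)\le\varepsilon/2$ with $y-x$. We output the angle between the vectors returned for $(p,a)$ and $(p,b)$. Here $k\log R=O(f)$.

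Now let $d>A\log n$, and put $\tau_0=\min\{1,\varepsilon\sqrt{d/(A\log n)}\}\ge\varepsilon$. There is one *round* for each $j\ge0$ with $\tau_j=2^{-j}\tau_0\ge\varepsilon$. Its parameters are
$$k_j=\lceil A\tau_j^2\varepsilon^{-2}\log n\rceil,\qquad R_j=\lceil32/\tau_j\rceil.$$
Round $j$ applies Lemma 8 to a Gaussian projection of $S$ to $k_j$ dimensions, which is injective on $S$ almost surely. The exception is round 0 when $\tau_0<1$. There $k_0=d$, and we do not project. The tables and labels of the rounds are concatenated.

**Algorithm 2** Angle$(a,p,b)$

1. **for** each round $j=0,1,\dots$ **do**
2. &emsp;$(U_1,U_2)\leftarrow$ Direction$(p,a)$; $(V_1,V_2)\leftarrow$ Direction$(p,b)$
3. &emsp;$\chi\leftarrow\dfrac{U_1\cdot V_2+V_1\cdot U_2}{2\sqrt{(U_1\cdot U_2)(V_1\cdot V_2)}}$
4. &emsp;$\tilde\theta\leftarrow\arccos\chi$, after clipping $\chi$ to $[-1,1]$
5. &emsp;**if** $\phi(\tilde\theta)\ge\tau_j/2$ or this is the last round **then return** $\tilde\theta$

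Every $k_j$ is at least $\log n$, and
$$\sum_jk_j\log R_j=O\Big(k_0\sum_j4^{-j}\big(j+\log\tfrac2{\tau_0}\big)\Big)=O\big(k_0\log\tfrac2{\tau_0}\big)=O(f).$$
In every dimension, we therefore obtain
$$\text{labels of }O(hf+\log n)\text{ bits and a table of }O(2^{-h}n(f+\log n))\text{ bits.}\tag{4}$$

## 4. ERROR ANALYSIS

**LEMMA 9.** *If $A$ is large enough, the random choices of a round with parameter $\tau$ can be fixed so that the conclusions of Lemma 8 hold, and so does the following for every angle $\theta=\Theta_{apb}$. If $\phi(\theta)\le2\tau$, or if the round does not project, then $|\tilde\theta-\theta|\le\tau/4$. If in addition $\phi(\theta)\ge\tau/4$, then $|\tilde\theta-\theta|\le\varepsilon$.*

*Proof.* Let $k,R$ be the parameters of the round, and put $\gamma=\varepsilon/\sqrt A$. Then $\tau\sqrt{\log n/k}\le\gamma\le\tau/\sqrt A$. Implied constants in this proof do not depend on $A$. Fix a triple satisfying the hypothesis.

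*Projection.* Let $u,v$ be the unit vectors along the two differences $y'-x'$ of Lemma 8, and let $\theta'$ be the angle between them. By Lemma 5, the projection changes $\theta$ by $O(\gamma)$, except with probability $n^{-6}$. Since $T=k$, passing to $x',y'$ changes it by $O(R^{-k})=O(\tau/\sqrt k)$. Hence $|\theta'-\theta|=O(\gamma)$.

*Rounding.* Condition on the projection and on $\sigma^0$, which fixes $u$ and $v$. The value $\chi$ is unchanged when $U_1,U_2$, or $V_1,V_2$, are multiplied by a common positive factor. So we may write $U_m=u+\xi_m$ and $V_m=v+\zeta_m$ for $m=1,2$. Coordinate $j$ of $\xi_m$ and of $\zeta_m$ depends only on $\sigma^m_j$, has mean zero, and has absolute value at most $\tau/\sqrt k$.

Let $g$ be one of $u,\ v,\ u-v,\ u+v$, and let $e_m$ be the same combination of $\xi_m$ and $\zeta_m$. Define
$$F_g=(g+e_1)\cdot(g+e_2)=\|g\|^2+g\cdot e_1+(g+e_1)\cdot e_2.$$
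Apply Hoeffding's inequality to the last two terms, conditioning on $e_1$ for the last one. Since $\|e_1\|\le2\tau$, with probability at least $1-n^{-6}$ all four choices satisfy
$$F_g=\|g\|^2\pm O(\gamma(\|g\|+\tau)).\tag{5}$$
Expanding the definition of $\chi$ gives
$$2(1\mp\chi)=\frac{F_{u\mp v}-(\sqrt{F_u}-\sqrt{F_v})^2}{\sqrt{F_uF_v}}.$$
Choose the sign for which $\|u\mp v\|$ is smaller. Then $\|u\mp v\|\le\sqrt2\sin\theta'$ and $\|u\mp v\|^2=2(1\mp\cos\theta')$. By (5), both $F_u$ and $F_v$ are $1\pm O(\gamma)$. Using (5) again and $\gamma\le\tau$, we obtain
$$|\chi-\cos\theta'|=O(\gamma(\sin\theta'+\tau)).$$
Clipping does not increase this error.

*From cosines to angles.* If $\sin\theta'\ge\tau/16$, the first bound in (1) gives $|\tilde\theta-\theta'|=O(\gamma)$. Thus $|\tilde\theta-\theta|\le\varepsilon/4\le\tau/4$ for large $A$. This case applies whenever $\phi(\theta)\ge\tau/4$, since then $\phi(\theta')\ge\tau/8$. Otherwise, the second bound in (1) gives $|\tilde\theta-\theta'|=O(\sqrt{\gamma\tau})=O(\tau A^{-1/4})$, and again $|\tilde\theta-\theta|\le\tau/4$.

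Over all triples, the total failure probability is at most $1/4+2n^{-3}<1$. ∎

*Proof of the upper bounds in Theorems 2 and 3.* Fix each round as in Lemma 9. Its hypothesis holds in round 0, because either there is no projection or $2\tau_0=2>\pi/2$. Suppose that it holds in round $j$.

- If $\phi(\tilde\theta)\ge\tau_j/2$, then $\phi(\theta)\ge\tau_j/4$, and the output has error at most $\varepsilon$.
- If the round is the last, then $\tau_j<2\varepsilon$, and the error is at most $\tau_j/4<\varepsilon$.
- Otherwise $\phi(\theta)\le\frac34\tau_j\le2\tau_{j+1}$, so the hypothesis holds in the next round.

Algorithm 2 is therefore correct on all triples.

For (a), take $h=\lfloor\log n\rfloor$ in (4), so that the table is empty. For (c), take $h=1$ and store the table together with all labels. For (b), take
$$h=\min\big\{\lfloor\log n\rfloor,\ \lceil\log(CB(1+f^{-1}\log n))\rceil\big\}$$
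with $C$ a large constant. The table has at most $nf/B$ bits. Since $f\log(1+f^{-1}\log n)=O(\log n)$, the labels have $O(f\log B+\log n)$ bits.

For subset queries, use accuracy $\varepsilon/\pi$, which changes $f$ by a constant factor, and return the variance of the estimated angles. The true and estimated standard deviations differ by at most $\varepsilon/\pi$, and both are at most $\pi/2$. So the variances differ by at most $\varepsilon$. ∎

## 5. LOWER BOUNDS

We treat angle queries and subset queries together, under the assumptions of Theorem 2. The hard instance is a binary hierarchy of clusters. Each split hides a direction carrying $\Omega(f)$ bits, which can be read from any pair of points that the split separates.

### 5.1 The hard data sets

The first lemma is an explicit variant of the packing argument in [1].

**LEMMA 10.** *There are sets $\mathcal D$ and $Y=-Y$ of unit vectors in $\mathbf R^d$, with $\log|\mathcal D|=\Omega(f)$ and $|Y|\le n^{0.99}$, such that any distinct $\omega,\omega'\in\mathcal D$ satisfy $|(\omega-\omega')\cdot y|\ge4\varepsilon$ for some $y\in Y$.*

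*Proof.* Put
$$\lambda'=\min\{d,\lfloor\tfrac{\log n}{300}\rfloor\},\quad m=\min\{\lfloor d/\lambda'\rfloor,\lfloor(16\varepsilon)^{-2}\rfloor\},\quad k=m\lambda',\quad\eta=8\varepsilon\sqrt m.$$
Then $m\ge1$, $2\le k\le d$ and $\eta\le1/2$. A maximal $\eta$-separated subset of the unit ball of $\mathbf R^{k-1}$ has at least $\eta^{-(k-1)}$ points. Lift it to the upper unit hemisphere of $\mathbf R^k$ to obtain an $\eta$-separated set $\mathcal D$. We have $\lambda'=\Theta(\lambda)$, $k=\Theta(\kappa)$ and $4\le\eta^{-2}=\Theta(\lambda/(\varepsilon^2\kappa))$. Hence $\log|\mathcal D|=\Omega(f)$.

Split the $k$ coordinates into $m$ parts of size $\lambda'$. On the unit sphere of each part, take a maximal symmetric $\frac12$-separated set. It is a $\frac12$-net with at most $5^{\lambda'}$ points. Let $Y$ be the union of these sets, so $|Y|\le m5^{\lambda'}\le n^{0.99}$. On some part, $\omega-\omega'$ has norm at least $\eta/\sqrt m=8\varepsilon$. The net point nearest to its direction gives the required inner product. ∎

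Let $g$ be the integer with $n/4<2^g\le n/2$, and let $\mu$ be a small constant multiple of $\varepsilon$. For every binary string $v$ of length less than $g$, draw $\omega_v$ independently and uniformly from $\mathcal D$. The data set consists of:

- a *leaf* $\sum_{i=1}^g x_i\mu^i\,\omega_{x_1\cdots x_{i-1}}$ for each $x\in\{0,1\}^g$;
- a *probe group* $\{(2t-1)y,\ 2ty:y\in Y\}$ for each $t=1,\dots,\lfloor n/(4|Y|)\rfloor$;
- further fixed points, away from these, to bring the total to $n$.

**LEMMA 11.** *Let $p$ and $a$ be leaves with prefixes $v0$ and $v1$, and fix a probe group. The answers to the queries that involve only $p$, $a$ and this group determine $\omega_v$.*

*Proof.* We have $\|\mu^{-|v|-1}(a-p)-\omega_v\|\le4\mu$ and $\|p\|\le2\mu$. Let $b,b'$ be the two probes of the group in direction $y$, and let $\theta$ be the angle between $\omega_v$ and $y$. Then $\Theta_{apb}$ and $\Theta_{apb'}$ equal $\theta\pm O(\mu)$, and $\Theta_{bpb'}=O(\mu)$. Consequently
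$$VOA_{\{p,a,b,b'\}}(p)=\tfrac29\theta^2\pm O(\mu).$$
For two different candidates for $\omega_v$, Lemma 10 gives a $y$ whose angles $\theta,\theta'$ with them differ by at least $4\varepsilon$. Replacing $y$ by $-y$ if necessary, we also have $\theta+\theta'\ge\pi$. Then $\frac29|\theta^2-\theta'^2|\ge\frac{8\pi}9\varepsilon>2.7\varepsilon$. Both gaps exceed $2\varepsilon+O(\mu)$. So for either type of query, only one candidate is consistent with the answers. ∎

### 5.2 Labels

Counting the hidden directions gives only $\Omega(f)$ bits per point. We show that each level of the hierarchy that is too large for the table costs a further $\Omega(f)$ bits per point.

Suppose that on every input the table has at most $nf/B$ bits and the average label length is at most $L$. Write $H$ for Shannon entropy. A random bit string of expected length $l$ has entropy at most $2l+1$.

The labels of some fixed probe group have expected total length at most $8|Y|L$. Let $\Gamma$ consist of these labels and the table. Then
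$$H(\Gamma)=O\big(nf/B+n^{0.99}(L+1)\big).\tag{6}$$

Let $W_j=(\omega_v)_{|v|=j}$ and $W_{<j}=(W_0,\dots,W_{j-1})$. For $z\in\{0,1\}^{g-j}$, let $X_{j,z}$ be the tuple of labels of the $2^j$ leaves with *suffix* $z$. Define
$$E_j=2^{-g}\sum_{z\in\{0,1\}^{g-j}}H(X_{j,z}\mid W_{<j},\Gamma),\qquad0\le j\le g.$$
For each $j$ the tuples partition the leaves. By subadditivity, $0\le E_j\le8L+1$.

For $z\in\{0,1\}^{g-j-1}$, the tuple $X_{j+1,z}$ consists of $X_{j,0z}$ and $X_{j,1z}$. It contains the labels of the leaves $v0z$ and $v1z$ for every $v$ of length $j$. By Lemma 11, this tuple and $\Gamma$ determine $W_j$. Therefore
$$\begin{aligned}H(X_{j,0z}\mid W_{<j},\Gamma)+H(X_{j,1z}\mid W_{<j},\Gamma)&\ge H(X_{j+1,z}\mid W_{<j},\Gamma)\\&=H(W_j\mid W_{<j},\Gamma)+H(X_{j+1,z}\mid W_{<j+1},\Gamma).\end{aligned}$$
The directions are independent, so $H(W_j\mid W_{<j},\Gamma)\ge2^j\log|\mathcal D|-H(\Gamma)$. Summing over $z$ gives
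$$E_j-E_{j+1}\ge\tfrac12\log|\mathcal D|-2^{-j-1}H(\Gamma).$$

Put $r=\lfloor(\log B)/200\rfloor$ and add these inequalities for $g-r\le j<g$. Since $2^{g-r}\ge n/(4B^{0.005})$ and $B\le n$, equation (6) yields
$$8L+1\ \ge\ \tfrac r2\log|\mathcal D|-O\big(fB^{-0.995}+n^{-0.005}(L+1)\big).$$
For large $B_0$, this gives $L=\Omega(f\log B)$. Taking $B=n$ proves the lower bound in (a).

For the term $\log n$ in (b), place the points on a line and let $b<b'$ be the last two. For any $a<p<b$ we have $\Theta_{apb}=\pi$ and $\Theta_{pab}=0$. Within $\{a,p,b,b'\}$, the variance of angles is $2\pi^2/9$ at $p$ and $0$ at $a$. For either type of query, the first $n-2$ points must therefore have distinct labels. Hence $L=\Omega(\log n)$.

### 5.3 Sketches

By Lemma 11, a sketch of the hard data set determines all $2^g-1$ directions, so it needs $\Omega(nf)$ bits. On the line, with the last two points fixed, the queries just described determine the order of the other $n-2$ numbered points. This needs $\Omega(n\log n)$ bits. The proofs of Theorems 2 and 3 are complete. ∎

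### 5.4 Sorted lists

*Proof of Corollary 4.* The ranks of a point in $t$ orders form a label of $t\lceil\log n\rceil$ bits, so Theorem 2(a) gives $t=\Omega(f)$. Conversely, a Gaussian projection to a line puts $p$ between $a$ and $b$ with probability $\Theta_{apb}/\pi$ [9, 4, 16]. Estimate the angle as $\pi$ times the fraction of lists in which this happens. By Hoeffding's inequality and a union bound, $t=O(\varepsilon^{-2}\log n)$ lists give error at most $\varepsilon$ on all triples with high probability. For $d\ge\varepsilon^{-2}\log n$, this is $t=O(f)$. ∎

## 6. CONCLUSION

Under the assumptions of Theorem 2, we have determined the space needed to store all angles of a point set, or to report the variance of angles within its subsets, for labels, for sketches and along the trade-off between them. None of the bounds depends on the spread. In high dimension the random lists of FastVOA are optimal as labels, and giving up locality saves exactly a logarithmic factor.

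Two questions remain. Our lower bounds do not cover the range where both $d$ and $\varepsilon^{-2}$ exceed $n^{0.98}$. Also, Case 1 of our decoder inverts $\psi$ by exhaustive search. Neither the sketch nor the sorted lists use this step, but it would be useful to attain the whole trade-off with near-linear encoding time and fast queries.

## 7. REFERENCES

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *Proceedings of FOCS'17*, 2017.

[2] S. Alstrup, C. Gavoille, H. Kaplan, and T. Rauhe. Nearest common ancestors: A survey and a new algorithm for a distributed environment. *Theory of Computing Systems*, 37(3), 2004.

[3] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *Proceedings of ESA'06*, 2006.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proceedings of STOC'02*, 2002.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

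[6] A. Filtser, L.-A. Gottlieb, and R. Krauthgamer. Labelings vs. embeddings: On distributed representations of distances. In *Proceedings of SODA'20*, 2020.

[7] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *Journal of Algorithms*, 53(1), 2004.

[8] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38(4), 1959.

[9] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.

[10] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5), 2006.

[11] P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. *SIAM Journal on Computing*, 51(3), 2022.

[12] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *Geometric and Functional Analysis*, 15(4), 2005.

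[13] H.-P. Kriegel, M. Schubert, and A. Zimek. Angle-based outlier detection in high-dimensional data. In *Proceedings of KDD'08*, 2008.

[14] A. Magen. Dimensionality reductions that preserve volumes and distance to affine spaces, and their algorithmic applications. In *Proceedings of RANDOM'02*, 2002.

[15] N. Pham. L1-depth revisited: A robust angle-based outlier factor in high-dimensional space. In *Proceedings of ECML-PKDD'18*, 2018.

[16] N. Pham and R. Pagh. A near-linear time approximation algorithm for angle-based outlier detection in high-dimensional data. In *Proceedings of KDD'12*, 2012.

[17] A. Slivkins. Distance estimation and object location via rings of neighbors. In *Proceedings of PODC'05*, 2005.

[18] R. Zamir, S. Shamai, and U. Erez. Nested linear/lattice codes for structured multiterminal binning. *IEEE Transactions on Information Theory*, 48(6), 2002.
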